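\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hR}{\widehat{R}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Expect no more: Polynomial gaps between pseudo-regret and\\ high-probability regret for non-stochastic bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for non-stochastic bandits come in two strengths: bounds on the pseudo-regret, and bounds on the actual regret that hold with high probability. Two decades of work suggest that the first kind can always be upgraded to the second at the price of logarithmic factors. We show that this is false, even when both are measured against the same adaptive adversaries. For $K$-armed bandits with threshold policies on $m$-bit contexts, the minimax pseudo-regret is $\widetilde\Theta(\sqrt{(K+m)T})$, whereas every algorithm suffers regret $\Omega(\sqrt{KmT})$ in expectation and with constant probability. Up to logarithms, no class of deterministic policies has a larger gap. For linear bandits, we construct finite action sets in $\real^d$ with pseudo-regret $\tO(\sqrt{dT})$ and regret $\widetilde\Omega(d^{5/8}\sqrt T)$. We also give one fixed problem with pseudo-regret $\tO(\sqrt T)$ and regret $\Omega(T^{3/4})$. The upper bounds rest on a new information-theoretic argument, which shows that only a small part of the information about a fixed comparator can be expensive to obtain.
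\end{abstract}

\section{Introduction}

Consider a learner that plays $T$ rounds of a non-stochastic bandit game in the sense of Auer et al.~\cite{ACFS}. We describe such a game by a finite set $\mathcal X$ of \emph{contexts}, a finite set $\cA\subset\real^d$ of \emph{actions}, and a class $\Pi$ of \emph{policies} $\pi:\mathcal X\to\cA$. In round $t$, the adversary chooses a context $x_t$ and a loss vector $\ell_t$ with $\ip{\ell_t}{a}\in[0,1]$ for all $a\in\cA$. The learner sees $x_t$, draws an action $A_t$, and then pays and observes $\ip{\ell_t}{A_t}$. If $\cA$ is the standard basis of $\real^K$, this is the $K$-armed bandit with expert advice, the experts being the policies. If there is a single context and $\Pi=\cA$, it is the linear bandit. Throughout the paper the adversary is \emph{adaptive}: its choices may depend on $A_1,\dots,A_{t-1}$ and on private randomness.

Write $R_T(\pi)=\sum_{t=1}^T\ip{\ell_t}{A_t-\pi(x_t)}$. The \emph{regret} and the \emph{pseudo-regret} are
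\[
R_T=\max_{\pi\in\Pi}R_T(\pi)
\qquad\text{and}\qquad
\hR_T=\max_{\pi\in\Pi}\E\,R_T(\pi).
\]
The standard analyses bound $\hR_T$. Applications such as learning in games need more, namely a bound on $R_T$ that holds with high probability. Such bounds have been supplied one setting at a time. For finitely many arms they were first obtained by combining biased estimates with explicit exploration~\cite{ACFS,BLLRS}. Neu~\cite{Neu} showed that the implicit exploration (IX) estimates of Koc\'ak et al.~\cite{KNVM} give them directly, and that for expert advice the leading term is only twice the usual pseudo-regret bound. For linear bandits, a long line of work~\cite{BDHKRT,AR,LLWZ,ZL,Mayo} has matched the known pseudo-regret rates up to logarithms in a growing list of cases.

To our knowledge, the largest gap between the two minimax rates known to be unavoidable is the factor $\sqrt{\log K}$ for ordinary $K$-armed bandits. There the pseudo-regret is $O(\sqrt{KT})$~\cite{AB}, and Bacchiocchi, Cesari and Colomboni~\cite{BCC} recently showed that high-probability bounds must include the extra logarithm. It is natural to expect a general principle behind these results, by which every pseudo-regret bound has a high-probability counterpart that is worse by at most logarithmic factors.

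In this paper we show that there is no such principle. The first counterexample is a very simple policy class: play arm $j$ if the context is below a threshold, and play a default arm otherwise. For this class, the number of arms and the bit length of the contexts \emph{add} in the pseudo-regret and \emph{multiply} in the regret. The ratio of the two minimax values can be $\widetilde\Omega(\sqrt K)$, which is the largest possible. A multi-scale version of the example separates the exponents of $T$. Our second counterexample shows that contexts are not the cause: a polynomial gap also occurs in ordinary linear bandits, with a fixed action set and the usual boundedness condition on the losses.

These statements should be distinguished from separations between oblivious and adaptive adversaries. Those are known for mistake bounds in bandit classification~\cite{FHMM}, for simultaneous static and dynamic regret~\cite{QW}, and for stochastic linear bandits with changing action sets~\cite{Jin}. Our upper bounds hold against all adaptive adversaries, so the two sides of each gap differ only in the order of the maximum and the expectation. Auer and Chiang~\cite{AC} separated these two orders for algorithms that are also required to have nearly logarithmic regret on stochastic instances. We impose no side constraint on the learner.

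Section~\ref{sec:ideas} explains the source of the gap and recalls the standard tools that we use. Section~\ref{sec:main} proves our key lemma and applies it to each setting. Section~\ref{sec:disc} discusses limitations and open questions. The symbols $c$ and $C$ denote positive universal constants, logarithms are natural, and $T\ge2$.

\section{Fixed and hindsight comparators}\label{sec:ideas}

Let us first recall why the two notions usually agree. With $K$ arms and $N$ experts, whose advice may be adaptive, \textsc{Exp4-IX} guarantees
\begin{equation}\label{eq:ix}
R_T\le 2\sqrt{2KT\log N}+\Bigl(\sqrt{2KT/\log N}+1\Bigr)\log(2/\delta)
\end{equation}
with probability at least $1-\delta$, for every $\delta\in(0,1)$ \cite[Theorem~2]{Neu}. Half of the leading term is the price of learning from estimated losses, and this half is also present in the pseudo-regret bound of \textsc{Exp4}. The other half pays for controlling the estimation errors of all $N$ experts at once. It is absent from the pseudo-regret bound, where the error of the one relevant expert has mean zero. A separation thus calls for a problem in which learning is much cheaper than uniform estimation.

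In both of our constructions, the comparator is described by a short \emph{label} $j$ and a long \emph{seed} $s$. Learning a part of the seed is expensive while the label is unknown, because the samples must be spread over all labels. Moreover, the adversary has to disclose one part of the seed before it can profit from the next. If the comparator is chosen in hindsight, the adversary can fit each part of the seed to losses that the learner did \emph{not} observe. Disclosing it then says nothing about the label. If the comparator is fixed in advance, a seed that fits the unobserved losses also fits the observed ones, and its disclosure soon gives the label away.

We make the second half of this argument precise by the Bayesian method of~\cite{RV,BDKP,LS}. Let the learner replace each observed loss by a random bit $O_t$ with that mean, so that it has finitely many pure strategies. A pure strategy of its opponent is a pair $\omega$ consisting of a policy $\pi^*$ and a deterministic adaptive adversary, and the payoff is $\E R_T(\pi^*)$. By the minimax theorem, some learner has $\hR_T\le R$ against all adaptive adversaries as soon as the following holds: for every finitely supported prior on $\omega$, there is a learner that knows the prior and achieves $\E R_T(\pi^*)\le R$.

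Fix such a prior. Let $\cH_t$ be the contexts, actions and bits seen before $A_t$ is drawn, including $x_t$, and let $\cH_0$ be trivial. We write $\PP_t$ and $\E_t$ for conditioning on $\cH_t$. For functions $V,Z$ of $(\omega,\cH_t)$, let $\cI_t(V)$ be the mutual information between $V$ and $(A_t,O_t)$ under $\PP_t$, and let $\cI_t(V\mid Z)$ be its conditional version. Within round $t$, all statements about one variable being a function of another are made with $\cH_t$ fixed.

Let $q$ be the law of $A_t$ under $\PP_t$. For a subspace $L\subseteq\real^d$ and a random vector $X$, define
\[
\|\theta\|_q^2=\sum_{a}q(a)\ip a\theta^2,\qquad
\|x\|_L=\sup\{\ip x\theta:\theta\in L,\ \|\theta\|_q\le1\},\qquad
\kappa_L(X)=\E_t\|X\|_L^2 .
\]
We call $\kappa_L(X)$ the \emph{cost} of $X$. The next two lemmas are convenient forms of standard arguments~\cite{RV}. Their proofs are in Appendix~\ref{app:lemmas}.

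\begin{lemma}\label{lem:info}
Let $Q:\real^d\to L$ be linear with $\|Q\theta\|_q\le\|\theta\|_q$ for all $\theta$, and let $\Delta=Q(\ell_t-\E_t\ell_t)$. Let $V,J,Z$ be functions of $(\omega,\cH_t)$.
\begin{enumerate}
\item[(a)] If $X$ has finite cost and is a function of $V$, then $|\E_t\ip X\Delta|\le\sqrt{\kappa_L(X)\,\cI_t(V)}$.
\item[(b)] If $X$ has finite cost and is a function of $(J,Z)$, then
\[
|\E_t\ip X\Delta|\le\sqrt{\kappa_L(\E_t[X\mid Z])\,\cI_t(Z)}+\sqrt{\kappa_L(X)\,\cI_t(J\mid Z)} .
\]
\item[(c)] Suppose that $\E_t\ip X\theta^2\le\alpha\|\theta\|_q^2$ for all $\theta\in L$, and that the possible values of $X$, viewed as functionals on $L$, span at most $h$ dimensions. Then $\kappa_L(X)\le\alpha h$.
\end{enumerate}
\end{lemma}

A \emph{record} is a sequence $V_t=(M_0,\dots,M_t)$ in which each entry $M_u$ is a function of $(\omega,\cH_u)$. We write $H$ for entropy.

\begin{lemma}\label{lem:record}
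Every record satisfies $\sum_{t=1}^T\E\,\cI_t(V_t)\le\sum_{u=0}^TH(M_u)$. If each of $M_1,\dots,M_T$ is either blank or one of $h$ symbols, and the expected number of non-blank entries among them is $\bar N$, then
\[
\sum_{u=1}^TH(M_u)\le1+\bar N\log\bigl((T+1)h\bigr).
\]
\end{lemma}

In particular, $\sum_t\E\,\cI_t(V)\le H(V)$ for any fixed function $V$ of $\omega$. We combine the two lemmas through the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\sum_{t=1}^T\E\sqrt{\kappa\,\cI_t}\le\Bigl(\kappa T\sum_{t=1}^T\E\,\cI_t\Bigr)^{1/2}.
\end{equation}
The usual analysis applies this once, with the largest cost and the entropy of the whole comparator, and obtains their product. Our task is to attach the large cost to a record of small entropy.

\section{Separations via checkpoints}\label{sec:main}

The following construction produces such a record. Let the label $J\in[n]$ and the seed $S$ be functions of $\omega$. For a set $w$ of seeds, put
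\[
\nu_t(j\mid w)=\PP_t(J=j\mid S\in w).
\]
Let $\cP_0,\cP_1,\dots,\cP_T$ be successively finer partitions of the set of seeds, where $\cP_0$ is trivial and $\cP_t$ is determined by $\cH_t$. Let $Z_t$ be the cell of $\cP_t$ that contains $S$. Starting from $W_0=Z_0$, call round $t\ge1$ a \emph{checkpoint} if
\[
\nu_t(J\mid Z_t)>e^2\,\nu_t(J\mid W_{t-1}).
\]
Set $W_t=Z_t$ at a checkpoint, and $W_t=W_{t-1}$ otherwise. Thus a checkpoint occurs when the current description of the seed says markedly more about the label than the last stored description does. The checkpoints up to round $t$, and the cell $W_t$, are functions of $(\cH_t,J,Z_t)$. They are used only in the analysis.

\begin{lemma}\label{lem:check}
Almost surely, $\nu_t(J\mid Z_t)\le e^2\nu_t(J\mid W_t)$ for all $t$. The expected number of checkpoints is at most $1+\log n$. Moreover, $\sum_{t=1}^T\E\,\cI_t(J\mid Z_t)\le\log n$.
\end{lemma}

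\begin{proof}
The first claim holds by construction. For the second, define
\[
\xi_u=\max_{u\le t\le T}\log\frac{\nu_u(J\mid Z_u)}{\nu_t(J\mid Z_u)}\ \ge0 .
\]
Fix $u$, a value of $\cH_u$, a cell $w\in\cP_u$ and a label $j$ that have positive joint probability. Let $\PP'=\PP_u(\,\cdot\mid S\in w)$ and $\PP''=\PP'(\,\cdot\mid J=j)$. On $\cH_t$, the density of $\PP''$ with respect to $\PP'$ is $\nu_t(j\mid w)/\nu_u(j\mid w)$. Its reciprocal is therefore a nonnegative $\PP''$-supermartingale that starts from $1$. Ville's inequality gives $\PP''(\xi_u>x)\le e^{-x}$, and hence
\[
\E[\xi_u\mid\cH_u,J,Z_u]\le1 .
\]
Let $0=\tau_0<\tau_1<\dots<\tau_N$ list round $0$ and the checkpoints. If $u<t$ are consecutive in this list, then $W_{t-1}=Z_u$, so
\[
\log\nu_t(J\mid Z_t)>2+\log\nu_t(J\mid Z_u)\ge2+\log\nu_u(J\mid Z_u)-\xi_u .
\]
Summing along the list yields $2N\le-\log\nu_0(J\mid Z_0)+\sum_{i=0}^N\xi_{\tau_i}$. Whether $u$ belongs to the list is determined by $(\cH_u,J,Z_u)$. Taking expectations therefore gives $2\E N\le H(J)+1+\E N$, which is the second claim.

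Finally, $(Z_{t+1},\cH_{t+1})$ determines $(Z_t,\cH_t,A_t,O_t)$. Hence $\E\,\cI_t(J\mid Z_t)\le H(J\mid Z_t,\cH_t)-H(J\mid Z_{t+1},\cH_{t+1})$, where the last term is read as $0$ for $t=T$. The third claim follows by telescoping.
\end{proof}

Table~\ref{tab} lists the separations that we derive from this lemma, next to the one known before.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Achievable pseudo-regret} & \textbf{Unavoidable regret}\\
\hline
Multi-armed bandits \cite{AB,BCC} & $O(\sqrt{KT})$ & $\Omega(\sqrt{KT\log K})$\\
\hline
Threshold policies & $\tO(\sqrt{(K+m)T})$ & $\Omega(\sqrt{KmT})$\\
Thresholds at all scales & $\tO(\sqrt T)$ & $\Omega(T^{3/4})$\\
Linear bandits & $\tO(\sqrt{dT})$ & $\widetilde\Omega(d^{5/8}\sqrt T)$\\
\hline
\end{tabular}
\caption{All entries refer to adaptive adversaries. The last three rows are proved in Sections~\ref{sec:thr}--\ref{sec:lin}, where the problems and parameter ranges are specified.}\label{tab}
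\end{table}

\subsection{Bandits with expert advice}\label{sec:thr}

Let $n=K-1$, let the arms be $0,1,\dots,n$, and let the contexts be $1,\dots,2^m-1$. The \emph{threshold policies} are
\[
\pi_{j,s}(x)=\begin{cases}j&\text{if }x\le s,\\0&\text{if }x>s,\end{cases}
\qquad j\in[n],\quad s\in\{0,\dots,2^m-1\}.
\]

\begin{theorem}\label{thm:thr}
Let $K\ge3$ and $m\ge1$, and let $\Pi$ be the class of threshold policies.
\begin{enumerate}
\item[(i)] There is a learner that guarantees $\hR_T\le C\sqrt{(m+K\log K)\,T\log T}$ against every adaptive adversary.
\item[(ii)] If $T\ge Km$, there is an adaptive adversary against which every learner has
\[
\E R_T\ge\tfrac1{32}\sqrt{KmT}\qquad\text{and}\qquad\PP\bigl(R_T\ge\tfrac1{64}\sqrt{KmT}\bigr)\ge c .
\]
\end{enumerate}
\end{theorem}

For instance, when $K=m=\sqrt T$, the pseudo-regret can be kept at $\tO(T^{3/4})$, but the regret is linear with constant probability. Both parts are essentially tight. For $m\ge\log K$, the bound~\eqref{eq:ix} matches (ii) up to a constant factor. For $T\ge K+m$, the classical lower bounds $c\sqrt{KT}$~\cite{ACFS} and $c\sqrt{mT}$~\cite{BPS} match (i) up to logarithms.

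\begin{proof}[Proof of (i)]
Fix a prior and write $\pi^*=\pi_{J,S}$. Let $U$ be the basis vector of the arm $\pi^*(x_t)$. The learner uses Thompson sampling, that is, $q$ is the law of $U$ under $\PP_t$. We apply Lemma~\ref{lem:info} with $L=\real^K$ and $Q$ the identity. Then $\|x\|_L^2=\sum_ax_a^2/q(a)$, where $0/0=0$, and the conditional expected regret of round $t$ is $-\E_t\ip U\Delta$. Note that $\kappa_L(\one_EU)\le K$ for every event $E$.

Let $\cP_t$ group the thresholds according to how they compare with $x_1,\dots,x_t$. Its cells are intervals, and there are at most $T+1$ of them. Define a record $V_t$ as follows. The entry $M_0$ is $J$. For $u\ge1$, the entry $M_u$ is the position of $Z_u$ in $\cP_u$ if $u$ is a checkpoint, and is blank otherwise. Then $V_t$ determines $J$ and $W_t$. By Lemmas~\ref{lem:record} and~\ref{lem:check},
\begin{equation}\label{eq:budget}
\sum_t\E\,\cI_t(V_t)\le\log n+1+2(1+\log n)\log(T+1).
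\end{equation}

Fix a round $t$. Call a cell of any of $\cP_0,\dots,\cP_t$ \emph{split} if it contains both $x_t-1$ and $x_t$. Any two cells are nested or disjoint, so the split cells form a chain. Call a cell $w$ \emph{heavy} if $\PP_t(S\in w)\ge1/T$. We divide $\E_t\ip U\Delta$ according to three events.

\emph{The event $E_0$ that $W_t$ is not split.} On this event all thresholds in $W_t$ treat $x_t$ alike. Hence $\one_{E_0}U$ is a function of $V_t$, and Lemma~\ref{lem:info}(a) bounds its contribution by $\sqrt{K\,\cI_t(V_t)}$.

\emph{The event $E_1$ that $W_t$ is split and not heavy.} On this event $S$ lies in the largest split cell that is not heavy. So $\PP_t(E_1)\le1/T$, and the contribution is at most $1/T$.

\emph{The event $E_2$ that $W_t$ is split and heavy.} Let $w_1\subset\dots\subset w_h$ be the heavy split cells, let $w_0=\emptyset$, and put $\beta_j=\max_i\nu_t(j\mid w_i)$. For each $j$,
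\[
\beta_j\le\sum_{i=1}^h\frac{\PP_t(J=j,\ S\in w_i\setminus w_{i-1})}{\PP_t(S\in w_i)} .
\]
Summing over $j$ and using $1-1/x\le\log x$ for the terms with $i\ge2$, we obtain
\begin{equation}\label{eq:chain}
\sum_j\beta_j\le1+\log\frac{\PP_t(S\in w_h)}{\PP_t(S\in w_1)}\le1+\log T .
\end{equation}
The vector $X=\one_{E_2}U$ is a function of $(J,Z_t)$. Let $p_0,\dots,p_n$ be the coordinates of $\E_t[X\mid Z_t]$, so that $\E_tp_a\le q(a)$ and $p_0\le1$. If $j\ge1$ and $p_j>0$, then the pair $(j,Z_t)$ leads to the event $E_2$. Lemma~\ref{lem:check} then gives $p_j\le\nu_t(j\mid Z_t)\le e^2\beta_j$. By~\eqref{eq:chain},
\[
\kappa_L(\E_t[X\mid Z_t])=\sum_a\frac{\E_tp_a^2}{q(a)}\le1+e^2(1+\log T).
\]

We apply Lemma~\ref{lem:info}(b) to $X$ and use $\cI_t(Z_t)\le\cI_t(S)$. Altogether, the conditional expected regret of round $t$ is at most
\[
\frac1T+\sqrt{K\,\cI_t(V_t)}+\sqrt{K\,\cI_t(J\mid Z_t)}+\sqrt{\bigl(1+e^2(1+\log T)\bigr)\cI_t(S)} .
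\]
The three expected information sums are bounded by~\eqref{eq:budget}, by $\log n$, and by $m\log2$, respectively. The claim follows from~\eqref{eq:cs}.
\end{proof}

The adversary for part (ii) performs a binary search that is steered by unobserved losses. This idea is modeled on the bisection attack on random sampling of Ben-Eliezer and Yogev~\cite{BY}. We will use the Paley--Zygmund inequality in the form
\begin{equation}\label{eq:pz}
\PP\bigl(X\ge\tfrac12\E X\bigr)\ge\frac{(\E X)^2}{4\,\E X^2}\qquad\text{whenever }\E X>0 .
\end{equation}

\begin{proof}[Proof of (ii)]
Let $b=\lfloor n/2\rfloor\ge K/4$ and $p=\lfloor T/(mb)\rfloor\ge T/(2mb)$. The game has $m$ stages, each made of $p$ periods of $b$ rounds. In any remaining rounds all losses are $1/2$.

The adversary draws $J$ uniformly from $[n]$, and draws an independent fair sign $\zeta$ for each pair of a period and an arm $j\in[n]$. Within that period, arm $j$ has loss $(1-\zeta)/2$ up to and including its first pull, and loss $1/2$ afterwards. Arm $0$ always has loss $1/2$.

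At the end of stage $k$, let $G_k$ be the sum of the signs of arm $J$ over those periods of the stage in which it was not pulled. The adversary sets $s_k=1$ if $G_k>0$, sets $s_k=0$ if $G_k<0$, and tosses a fair coin if $G_k=0$. The context throughout stage $k$ is the number with binary digits $s_1\dots s_{k-1}10\dots0$. Let $s$ have digits $s_1\dots s_m$. Then $\pi_{J,s}$ plays arm $J$ in stage $k$ if $s_k=1$, and arm $0$ otherwise.

Let the \emph{view} consist of the actions, the observed losses and the bits $s_k$, in chronological order. Given $J$ and the view so far, the unobserved signs of the current stage are independent and fair. So every newly observed sign is fair, and so is every bit $s_k$. It follows by induction that the whole view is independent of $J$.

We have
\[
R_T\ge X:=R_T(\pi_{J,s})=\sum_{t=1}^T\bigl(\ip{\ell_t}{A_t}-\tfrac12\bigr)+\frac12\sum_{k=1}^ms_k\,(bG_k+F_k),
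\]
where $F_k$ is the sum of the observed signs of arm $J$ in stage $k$, each multiplied by the position of the first pull within its period. The first sum and each $F_k$ are sums of martingale differences. Since $s_k$ is a fair coin given $F_k$, only the terms $s_kG_k$ contribute to $\E X$.

Let $N_k\le p$ be the number of signs in $G_k$. At most $b\le n/2$ arms are pulled in a period, and $J$ is independent of the view, so $\E N_k\ge p/2$. Khintchine's inequality gives
\[
\E[s_kG_k]=\tfrac12\E|G_k|\ge\tfrac12\E\sqrt{N_k/2}\ge\frac{\E N_k}{2\sqrt{2p}}\ge\frac{\sqrt p}{4\sqrt2}.
\]
Therefore $\E X\ge mb\sqrt p/(8\sqrt2)\ge\sqrt{mbT}/16\ge\sqrt{KmT}/32$.

For the second claim, the first sum in $X$ has $L^2$ norm at most $\sqrt T/2$, while $\|G_k\|_2\le\sqrt p$ and $\|F_k\|_2\le b\sqrt p$. Thus $\|X\|_2\le\frac32\sqrt{mbT}$, and~\eqref{eq:pz} applies.
\end{proof}

\subsection{The size of the gap}\label{sec:size}

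For $m\ge K\log K$, the ratio of the two bounds in Theorem~\ref{thm:thr} is of order $\sqrt{K/\log T}$. Implicit exploration, combined with known facts about the Littlestone dimension, shows that no policy class is much worse.

\begin{proposition}\label{prop:max}
Let $\Pi$ be any class of deterministic policies on $K$ arms, and let $\hR_T^*$ be its minimax pseudo-regret. There is a learner that, for every $\delta\in(0,1)$, guarantees
$R_T\le C\,\hR_T^*\sqrt{K\log(KT)}\,\log(2/\delta)$ with probability at least $1-\delta$.
\end{proposition}

If the context may determine the number of arms and the range of the losses, the gap appears in the exponent of $T$ for a single problem. Let a context be a pair $(l,x)$ with \emph{level} $l\ge1$. A round at level $l$ is a round of the threshold problem with $K=m=4^l$, context $x$, and losses in $[0,2^{-l}]$. A policy consists of one threshold policy for each level. This problem does not depend on $T$.

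\begin{corollary}\label{cor:exp}
For this problem and every $T\ge16$, some learner guarantees $\hR_T\le C\sqrt T\log^2T$. There is an adversary against which every learner has $\E R_T\ge cT^{3/4}$ and $\PP(R_T\ge cT^{3/4})\ge c$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:size}.

\subsection{Linear bandits}\label{sec:lin}

In Theorem~\ref{thm:thr}, it is the contexts that force the adversary to disclose the seed. We now achieve the same effect through the geometry of an action set.

Let $r\ge2$, $D=r^2$, $d=D^2+D+1$ and $\eps=DT^{-1/4}$. Divide $[D]$ into $r$ consecutive \emph{blocks} of size $r$. Actions are triples $(1,y,z)\in\real\times\real^D\times\real^{D\times D}$, and the set $\cA$ contains two kinds of them.
\begin{itemize}
\item The \emph{main actions} are $a(j,s)=(1,\,s,\,\eps\,e_js^\top)$, where $j\in[D]$ and $s\in\{-1,1\}^D$.
\item The \emph{probes} are $(1,\,y,\,\pm e_je_i^\top)$, where $i,j\in[D]$ and $y\in\{-1,0,1\}^D$. We require that either $y=0$, or $y$ has a zero in a block that precedes the block of $i$.
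\end{itemize}
A probe measures the matrix part of the loss at a much larger amplitude than a main action does. A learner that is unsure about one block of the seed can put a zero in it at no expected cost, and can then probe all later blocks. The adversary can make probing expensive only by rewarding specific values of the earlier blocks, which discloses them.

\begin{theorem}\label{thm:lin}
Let $T\ge d^{12}$, and consider the linear bandit on $\cA\subset\real^d$.
\begin{enumerate}
\item[(i)] There is a learner that guarantees $\hR_T\le C\sqrt{dT\log d\,\log T}$ against every adaptive adversary.
\item[(ii)] There is an adaptive adversary against which every learner has
\[
\E R_T\ge c\,d^{5/8}\sqrt{T/\log T}\qquad\text{and}\qquad\PP\bigl(R_T\ge c\,d^{5/8}\sqrt{T/\log T}\bigr)\ge c .
\]
\end{enumerate}
\end{theorem}

For horizons polynomial in $d$, the ratio of the two minimax values is $\Omega(d^{1/8}/\log^{3/2}d)$. For comparison, the general bound $O(\sqrt{dT\log|\cA|})$ of~\cite{ZL} is of order $d^{3/4}\sqrt T$ on this set. The proof is given in Appendices~\ref{app:upper} and~\ref{app:lower}. The fact that adaptive sampling can save polynomial factors on suitable action sets is known in best-arm identification~\cite{MXJ}. The difficulty here is to keep such a saving against an adversary that reacts to every sample.

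\section{Discussion}\label{sec:disc}

High-probability bounds have often been treated as a technical refinement of pseudo-regret bounds. Our results show that, against adaptive adversaries, the two can have polynomially different minimax rates. In particular, no general reduction can convert the one into the other at a logarithmic cost, either for contextual or for linear bandits. The uniform control of all comparators that IX provides costs only a constant factor in the worst case over policy classes, but for a particular class it can be the dominant part of the regret.

Our upper bounds come from the minimax theorem and do not give efficient algorithms. It would be interesting to turn the checkpoint argument into an explicit method for threshold policies. In Theorem~\ref{thm:lin}, the action set depends on the horizon through $\eps$, and we do not know the largest possible exponent of $d$ in the gap.

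Both constructions force the adversary to disclose the comparator piece by piece. We do not know whether some such structure is necessary. A natural test case is deterministic expert advice that is announced in advance for all rounds. Is the gap at most polylogarithmic for every such table of advice?

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AR} J.~Abernethy and A.~Rakhlin. Beating the adaptive bandit with high probability. In \emph{COLT}, 2009.
\bibitem{AB} J.-Y.~Audibert and S.~Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 11, 2010.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{AC} P.~Auer and C.-K.~Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In \emph{COLT}, 2016.
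\bibitem{BCC} F.~Bacchiocchi, T.~Cesari, and R.~Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
\bibitem{BDHKRT} P.~L.~Bartlett, V.~Dani, T.~Hayes, S.~Kakade, A.~Rakhlin, and A.~Tewari. High-probability regret bounds for bandit online linear optimization. In \emph{COLT}, 2008.
\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{BY} O.~Ben-Eliezer and E.~Yogev. The adversarial robustness of sampling. In \emph{PODS}, 2020.
\bibitem{BLLRS} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E.~Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.
\bibitem{BDKP} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.
\bibitem{DSBS} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{JMLR}, 16, 2015.
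\bibitem{FHMM} Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. In \emph{NeurIPS}, 2024.
\bibitem{Jin} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{KNVM} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NIPS}, 2014.
\bibitem{Kyle} A.~S.~Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53(6), 1985.
\bibitem{LS} T.~Lattimore and Cs.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.
\bibitem{LLWZ} C.-W.~Lee, H.~Luo, C.-Y.~Wei, and M.~Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In \emph{NeurIPS}, 2020.
\bibitem{MXJ} A.~Maiti, Y.~Xu, and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
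\bibitem{Mayo} J.~J.~Mayo. Curvature-matched exploration: High-probability $\tO(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.
\bibitem{Neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NIPS}, 2015.
\bibitem{QW} J.~Qian and C.-Y.~Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
\bibitem{RV} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem{ZL} J.~Zimmert and T.~Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In \emph{COLT}, 2022.
\end{thebibliography}
}

\appendix

\section{The proofs of Lemmas~\ref{lem:info} and~\ref{lem:record}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
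Under $\PP_t$, the action $A_t$ is independent of $\omega$, and $\ell_t$ is a function of $\omega$. So, given $A_t=a$ and $(J,Z)$, the bit $O_t$ has mean $\ip{\E_t[\ell_t\mid J,Z]}{a}$. Pinsker's inequality yields
\[
\E_t\bigl\|\E_t[\ell_t\mid J,Z]-\E_t[\ell_t\mid Z]\bigr\|_q^2\le\cI_t(J\mid Z).
\]
As $Q$ is a linear contraction, the same holds with $\Delta$ in place of $\ell_t$. For constant $Z$ this reads $\E_t\|\E_t[\Delta\mid V]\|_q^2\le\cI_t(V)$. Part (a) now follows from $\E_t\ip X\Delta=\E_t\ip X{\E_t[\Delta\mid V]}$, from the bound $|\ip x\theta|\le\|x\|_L\|\theta\|_q$ for $\theta\in L$, and from Cauchy--Schwarz. Part (b) follows in the same way from
\[
\E_t\ip X\Delta=\E_t\ip{\E_t[X\mid Z]}{\E_t[\Delta\mid Z]}+\E_t\ip X{\E_t[\Delta\mid J,Z]-\E_t[\Delta\mid Z]} .
\]
For (c), replace $X$ by its Euclidean projection onto $L$, and let $\Gamma=\E_tXX^\top$, with pseudo-inverse $\Gamma^+$. Almost surely $X$ lies in the range of $\Gamma$, so $\ip X\theta^2\le(X^\top\Gamma^+X)(\theta^\top\Gamma\theta)$. Hence $\|X\|_L^2\le\alpha X^\top\Gamma^+X$, and the right side has mean $\alpha\rank\Gamma\le\alpha h$.
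\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:record}]
Let $\cH_{T+1}$ be the final history. Then
\[
\E\,\cI_t(V_t)\le H(V_t\mid\cH_t)-H(V_t\mid\cH_{t+1})\le H(M_t)+H(V_{t-1}\mid\cH_t)-H(V_t\mid\cH_{t+1}),
\]
and the first claim follows by telescoping. For the second, bound $H(M_u)$ by the cross-entropy with the distribution that gives mass $T/(T+1)$ to the blank and $1/((T+1)h)$ to each symbol. This gives $H(M_u)\le1/T+\PP(M_u\text{ is not blank})\log((T+1)h)$.
\end{proof}

\section{Further proofs}

\subsection{The proofs of Proposition~\ref{prop:max} and Corollary~\ref{cor:exp}}\label{app:size}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Let $\lambda$ be the multiclass Littlestone dimension of $\Pi$. We use two results from~\cite{BPS,DSBS}. First, every learner has expected regret at least $c\sqrt{T\min\{\lambda,T\}}$ on some fixed sequence, even with full information. This is therefore a lower bound on $\hR_T^*$. Second, there are $(KT+1)^\lambda$ experts, whose advice depends only on the contexts seen so far, such that on every context sequence of length $T$ every policy agrees with one of them.

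If $\lambda=0$, there is only one policy. If $\lambda\ge T$, the claim follows from $R_T\le T$. Otherwise, run \textsc{Exp4-IX} on these experts and apply~\eqref{eq:ix}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For each level with $2^l\le\sqrt T$, run an independent copy of the learner from Theorem~\ref{thm:thr}(i) on the rounds of that level, with the losses multiplied by $2^l$. From the point of view of one copy, the rest of the interaction is a randomized adaptive adversary, and we pad its game to length $T$ with zero losses. Level $l$ thus contributes at most $C\sqrt{lT\log T}$ to the pseudo-regret. All higher levels together contribute at most $\sqrt T$, whatever the learner does. Summing proves the upper bound.

For the lower bound, use only the level with $16^l\le T<16^{l+1}$. Theorem~\ref{thm:thr}(ii) applies, and $2^{-l}\sqrt{KmT}=2^l\sqrt T\ge T^{3/4}/2$.
\end{proof}

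\subsection{The proof of Theorem~\ref{thm:lin}(i)}\label{app:upper}

We write vectors of $\real^d$ as $\theta=(\theta^0,\theta^y,\theta^z)$. For $s\in\real^D$, let $s^k$ be $s$ with all coordinates outside block $k$ set to zero, and define $s^{<k}$, $s^{\le k}$ and $s^{>k}$ similarly. Put $\gamma=\eps^2D^3$. Since $T\ge D^{24}$,
\begin{equation}\label{eq:par}
\eps\le D^{-5},\qquad\gamma\le D^{-7},\qquad\gamma\eps DT\le D\sqrt T .
\end{equation}
Also $\log|\cA|\le CD$. The probes with $y=0$ show that every entry of $\ell_t^z$ lies in $[-\frac12,\frac12]$.

Fix a prior and let $U\in\cA$ be the comparator. If $U$ is a main action, define $(J,S)$ by $U=a(J,S)$. If it is a probe, put $J=1$ and $S=*$.

\paragraph{The learner.}
The learner maintains a \emph{stage} $k$, initially $1$, and a guess $g\in\real^D$ for $S^{<k}$, initially $0$. Let $G$ be the event that $U$ is a main action with $S^{<k}=g$. At the start of round $t$, the learner repeats the following step for as long as it applies:
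\begin{quote}
If $k<r$, $\PP_t(G)>0$, and some $v$ satisfies $\PP_t(S^k=v\mid G)>1-2\gamma$, then replace $g$ by $g+v$ and $k$ by $k+1$.
\end{quote}
Each step turns a correct guess into a wrong one with conditional probability at most $2\gamma$, and there are fewer than $r$ steps in the whole game. So the probability that $U$ is a main action and the guess is ever wrong is at most $2r\gamma$. Let $k_t$ be the stage after these updates. Below, $k$, $g$ and $G$ refer to round $t$, and $\rho=\PP_t(G)$.

The learner draws $U'$ from the law of $U$ under $\PP_t$ and plays it, with one exception. Suppose that $k<r$ and that $U'$ satisfies the condition defining $G$. The learner then draws an independent $U''$ from the law of $U$ under $\PP_t(\,\cdot\mid G)$. Let $\psi$ be the probability that the seeds of two independent draws from this conditional law differ in block $k$. Since the updates have stopped, $\psi\ge2\gamma$. If the seeds $s',s''$ of $U',U''$ differ in block $k$, then with probability $\gamma/\psi\le\frac12$ the learner plays
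\[
\bigl(1,\ \tfrac12(s'+s''),\ \pm e_je_i^\top\bigr)
\]
instead of $U'$. Here the sign, the row $j$, and the column $i$ among the blocks after $k$ are uniformly random. This is a valid probe, because $s'+s''$ has a zero in block $k$.

\paragraph{Three properties of this rule.}
First, $U'$ is kept with conditional probability at least $\frac12$. Hence
\begin{equation}\label{eq:dom}
\E_t\ip U\theta^2\le2\|\theta\|_q^2\qquad\text{for all }\theta\in\real^d .
\end{equation}
Second, the replacement preserves the mean of the $y$-part, by the symmetry between $s'$ and $s''$. It occurs with probability at most $\gamma$, and the $z$-part of the probe has mean zero. Hence $|\ip{\E_t\ell_t}{\E_tA_t-\E_tU}|\le\gamma\eps D$, and the conditional expected regret of the round is at most
\begin{equation}\label{eq:round}
\gamma\eps D+|\E_t\ip U{\ell_t-\E_t\ell_t}| .
\end{equation}
Third, let $L=\{\theta:\theta^0=0,\ \theta^y=0,\ \theta^zg=0\}$. When $k<r$, the replacement has probability exactly $\gamma\rho$. Therefore
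\begin{equation}\label{eq:probe}
\|\theta\|_q^2\ge\frac{\gamma\rho}{D^2}\sum_{j}\ \sum_{i\text{ after block }k}(\theta^z_{j,i})^2\qquad\text{for all }\theta\in L .
\end{equation}

\paragraph{Two records.}
Define the record $V_t'$ as follows. Its entry $0$ is the $z$-part of $U$ if $U$ is a probe, and is blank otherwise. Its entry $u\ge1$ is $U$ if $U$ is a main action and $u$ is the first round in which the guess is wrong, and is blank otherwise. Note that $G$ holds exactly when all entries of $V_t'$ are blank. By Lemma~\ref{lem:record} and~\eqref{eq:par}, the entropies of the entries sum to at most
\begin{equation}\label{eq:b1}
\log(2D^2+1)+1+2r\gamma\log\bigl((T+1)|\cA|\bigr)\le C\log T .
\end{equation}
Next, let $\cP_t$ group the seeds by the value of $s^{\le k_t}$, with $*$ in a cell of its own, and consider the associated checkpoints. The record $V_t$ has $J$ as its entry $0$. Its entry $u\ge1$ is the content of block $k_u$ of $S$ (or $*$) if $u$ is a checkpoint, and is blank otherwise. By Lemmas~\ref{lem:record} and~\ref{lem:check}, the entropies of its entries sum to at most
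\begin{equation}\label{eq:b2}
\log D+1+(1+\log D)\log\bigl((T+1)(2^r+1)\bigr)\le C(r+\log T)\log D .
\end{equation}

\paragraph{Splitting the regret.}
The subspace $L$ has codimension at most $2D+1$. Because the form $\|\cdot\|_q^2$ is positive semidefinite, $L$ has a complement $L'$ that is orthogonal to it in this form. Let $Q$ and $Q'$ be the projections associated with $\real^d=L\oplus L'$. Both are contractions for $\|\cdot\|_q$. By~\eqref{eq:dom} and Lemma~\ref{lem:info}(c), $\kappa_{L'}(U)\le2(2D+1)$. So Lemma~\ref{lem:info}(a) gives
\[
|\E_t\ip U{Q'(\ell_t-\E_t\ell_t)}|\le C\sqrt{D\,\cI_t(U)} .
\]
It remains to bound $\E_t\ip U\Delta$ for $\Delta=Q(\ell_t-\E_t\ell_t)\in L$. We identify a matrix $z$ with $(0,0,z)$. As functionals on $L$,
\[
U=Y_{\rm out}+Y_{\rm fut}+Y_{\rm cur},\qquad
Y_{\rm out}=\one_{G^c}U^z,\quad
Y_{\rm fut}=\one_G\,\eps\,e_J(S^{>k})^\top,\quad
Y_{\rm cur}=\one_G\,\eps\,e_J(S^{k})^\top .
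\]

The vector $Y_{\rm out}$ is a function of $V_t'$ and agrees with $\one_{G^c}U$ on $L$. By~\eqref{eq:dom} its cost is at most $2d$, so it contributes at most $\sqrt{2d\,\cI_t(V_t')}$.

The vector $Y_{\rm fut}$ vanishes if $\rho=0$ or $k=r$. Otherwise, Cauchy--Schwarz and~\eqref{eq:probe} give, for $\theta\in L$,
\[
\ip{Y_{\rm fut}}\theta^2\le\one_G\frac{\eps^2D^3}{\gamma\rho}\|\theta\|_q^2=\frac{\one_G}\rho\|\theta\|_q^2 .
\]
Its cost is thus at most $1$, and it contributes at most $\sqrt{\cI_t(U)}$.

On $L$ we have $Y_{\rm cur}=\one_GU-Y_{\rm fut}$. The last display and~\eqref{eq:dom} imply
\begin{equation}\label{eq:cur}
\E_t\ip{Y_{\rm cur}}\theta^2\le6\|\theta\|_q^2\qquad\text{for all }\theta\in L .
\end{equation}
The values of $Y_{\rm cur}$ span at most $Dr$ dimensions, so $\kappa_L(\one_EY_{\rm cur})\le6Dr$ for every event $E$. Let $E_0$ be the event that some round $u\le t$ with $k_u=k$ was a checkpoint. Then $\one_{E_0}Y_{\rm cur}$ is a function of $(V_t,V_t')$, and it contributes at most $\sqrt{6Dr\,\cI_t(V_t,V_t')}$.

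The remaining vector is $X=\one_{E_1}Y_{\rm cur}$, where $E_1=G\setminus E_0$. It is a function of $(J,Z_t)$. On $E_1$, the cell $W_t$ is either the set of all seeds or one of the sets $\{s:s^{\le k'}=g^{\le k'}\}$ with $1\le k'<k$. These are at most $r$ sets, all determined by $\cH_t$. Let $\beta_j$ be the sum of $\nu_t(j\mid w)$ over those sets $w$ among them that have positive probability. Then $\sum_j\beta_j\le r$, and Lemma~\ref{lem:check} gives
\[
p_j:=\PP_t(J=j,\ E_1\mid Z_t)\le e^2\beta_j .
\]
Put $v=\one_G\,\eps S^k$, which is a function of $Z_t$, and put $\Gamma_j=\E_t[p_jvv^\top]$, which has rank at most $r$. Let $\theta_j$ be row $j$ of $\theta^z$. By~\eqref{eq:cur}, every $\theta\in L$ satisfies
\[
\sum_j\theta_j^\top\Gamma_j\theta_j=\E_t\ip X\theta^2\le6\|\theta\|_q^2 .
\]
Almost surely, $v$ lies in the range of $\Gamma_j$ whenever $p_j>0$. Hence Cauchy--Schwarz gives
\[
\ip{\E_t[X\mid Z_t]}\theta^2=\Bigl(\sum_jp_j\ip v{\theta_j}\Bigr)^2\le6\|\theta\|_q^2\sum_jp_j^2\,v^\top\Gamma_j^+v ,
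\]
and consequently
\[
\kappa_L(\E_t[X\mid Z_t])\le6e^2\sum_j\beta_j\,\E_t\bigl[p_j\,v^\top\Gamma_j^+v\bigr]=6e^2\sum_j\beta_j\rank\Gamma_j\le6e^2D .
\]
By Lemma~\ref{lem:info}(b), $X$ contributes at most $\sqrt{6e^2D\,\cI_t(U)}+\sqrt{6Dr\,\cI_t(J\mid Z_t)}$.

\paragraph{Summation.}
We have shown that~\eqref{eq:round} is at most
\[
\gamma\eps D+C\Bigl(\sqrt{D\,\cI_t(U)}+\sqrt{d\,\cI_t(V_t')}+\sqrt{Dr\,\cI_t(V_t,V_t')}+\sqrt{Dr\,\cI_t(J\mid Z_t)}\Bigr).
\]
By Lemmas~\ref{lem:record} and~\ref{lem:check}, together with~\eqref{eq:b1} and~\eqref{eq:b2}, the four expected information sums are at most $CD$, $C\log T$, $C(r+\log T)\log D$ and $\log D$. In each case, the product of the cost and the information sum is at most $CD^2\log D\log T$. The claim follows from~\eqref{eq:cs} and~\eqref{eq:par}.\qed

\subsection{The proof of Theorem~\ref{thm:lin}(ii)}\label{app:lower}

We first analyze a game with Gaussian losses and truncate it at the end. The adversary continually subtracts the learner's posterior mean from a hidden loss matrix. This makes the matrix impossible to exploit, much as competitive pricing does in Kyle's model of insider trading~\cite{Kyle}.

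\paragraph{The Gaussian game.}
Let $\tau=\lfloor T/r\rfloor\ge T/(2r)$ and $\sigma^2=D/(\eps^2\tau)\le1$. Note that $\eps\tau r\sigma=D\sqrt\tau$. The adversary draws $J$ uniformly from $[D]$ and sets all coordinates in the first block of $s$ to $1$. It then plays stages $k=2,\dots,r$ of $\tau$ rounds each, and uses zero losses in the remaining rounds.

For stage $k$ it draws a fresh matrix $\Theta$, supported on the columns of block $k$, with independent $N(0,\sigma^2)$ entries there. In round $t$ of the stage it plays
\[
\tilde\ell_t=\bigl(\zeta_t,\ -s^{<k}/D,\ \Theta-\mu_t\bigr).
\]
Here the $\zeta_t$ are independent standard Gaussians, and $\mu_t$ is the posterior mean of $\Theta$ given the \emph{view} before round $t$. The view consists of the actions, the observed losses, and the blocks of $s$ chosen so far.

Write $A_t=(1,y_t,z_t)$, and let $\phi_t\in\real^{Dr}$ be the restriction of $z_t$ to the columns of block $k$. Given the earlier view, observing the loss is equivalent to observing $\ip\Theta{z_t}+\zeta_t$. So, given $J$ and the view, $\Theta$ is Gaussian at all times, with parameters that do not depend on $J$. At the end of the stage it has some mean $\mu$ and covariance
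\[
\Sigma=\Bigl(\sigma^{-2}I+\sum_t\phi_t\phi_t^\top\Bigr)^{-1}
\]
on $\real^{Dr}$. The adversary forms $\Xi=\Sigma^{-1/2}(\Theta-\mu)$ and sets $s_i=-\operatorname{sign}\Xi_{J,i}$ for $i$ in block $k$. Given $J$ and the view, $\Xi$ is a standard Gaussian vector, so the new block is uniformly distributed. By induction, the whole view is independent of $J$.

\paragraph{The expected regret.}
The regret against $a(J,s)$ in stage $k$ is $P_k+F_k+G_k$, where
\[
P_k=\sum_t\frac{\ip{s^{<k}}{s-y_t}}D,\qquad
F_k=\sum_t\ip{\Theta-\mu_t}{z_t},\qquad
G_k=-\eps\sum_t\ip{\Theta-\mu_t}{e_J(s^k)^\top}.
\]
Let $N_k$ be the number of probes into block $k$ during the stage. Every summand of $P_k$ is nonnegative, and each such probe has a zero in an earlier block. Thus $P_k\ge P_k':=\min\{N_k/D,\ D\sqrt\tau\}$. Also $\E F_k=0$, by the definition of $\mu_t$.

To evaluate $G_k$, condition on the view $\mathcal V$ just before block $k$ of $s$ is chosen, and write $\Theta-\mu_t=\Sigma^{1/2}\Xi+(\mu-\mu_t)$. The second summand contributes nothing, because $s^k$ has mean zero given $\mathcal V$ and $J$. For the first, the coordinates of $\Xi$ are independent and $J$ is uniform, so
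\[
\E[G_k\mid\mathcal V]=\sqrt{\frac2\pi}\,\frac{\eps\tau}D\,\tr\Sigma^{1/2}\ \ge0 .
\]
We distinguish two cases.
\begin{itemize}
\item Suppose that $N_k\le\eps^2r\tau$. Then $\sum_t\|\phi_t\|^2\le2\eps^2r\tau$, so the eigenvalues of $\Sigma^{-1}$ have average at most $3\sigma^{-2}$. Jensen's inequality gives $\tr\Sigma^{1/2}\ge Dr\sigma/\sqrt3$, and hence $\E[G_k\mid\mathcal V]\ge\frac25D\sqrt\tau$.
\item Suppose that $N_k>\eps^2r\tau$. Then $N_k/D\ge D\sqrt\tau\cdot r\sqrt{\tau/T}\ge D\sqrt\tau$, so $P_k'=D\sqrt\tau$.
\end{itemize}
The regret is therefore at least $X:=\sum_{k=2}^r(P_k'+F_k+G_k)$, and
\[
\E X\ge\tfrac25(r-1)D\sqrt\tau\ge\tfrac15\,rD\sqrt\tau\ge c\,d^{5/8}\sqrt T .
\]

\paragraph{The second moment.}
Given $J$ and the view before round $t$, the matrix $\Theta-\mu_t$ is a centered Gaussian with covariance at most $\sigma^2I$. Hence $\|G_k\|_2\le\eps\tau r\sigma=D\sqrt\tau$. Next, $\sum_kF_k$ is the difference between $\sum_t(\zeta_t+\ip{\Theta-\mu_t}{z_t})$ and $\sum_t\zeta_t$. The first of these is a martingale with respect to the view, and its increments have variance at most $2$. So $\|\sum_kF_k\|_2\le3\sqrt T\le rD\sqrt\tau$. Altogether $\|X\|_2\le3rD\sqrt\tau\le15\,\E X$, and~\eqref{eq:pz} gives $\PP(X\ge\frac12\E X)\ge1/900$.

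\paragraph{Truncation.}
Let $b=\sqrt{10\log T}$, and let $B$ be the event that some $\zeta_t$, or some entry of some $\Theta-\mu_t$, exceeds $b$ in absolute value. There are at most $T^2$ such variables, so $\PP(B)\le2T^{-3}$. The absolute values of the entries in the $z$-part of any action sum to at most $1$. Hence, outside $B$, we have $|\ip{\tilde\ell_t}a|\le\Lambda:=2b+1$ for all $t$ and all $a\in\cA$.

The actual adversary plays $\ell_t=(\frac12,0,0)+\tilde\ell_t/(2\Lambda)$, except that it plays $(\frac12,0,0)$ from the first round in which one of these variables exceeds $b$. Its losses always lie in $[0,1]$. Extend the learner arbitrarily to observations outside $[0,1]$, so that it also defines a learner for the Gaussian game, and couple the two games. Outside $B$ we have $R_T\ge X/(2\Lambda)$. Therefore
\[
\E R_T\ge\frac{\E X-\|X\|_2\sqrt{\PP(B)}}{2\Lambda}-T\,\PP(B),
\qquad
\PP\Bigl(R_T\ge\frac{\E X}{4\Lambda}\Bigr)\ge\frac1{900}-\frac2{T^3},
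\]
which proves both claims.\qed

\end{document}
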